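\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{remark}[theorem]{Remark}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}
\def\RE{\mathrm{Re}}
\def\IM{\mathrm{Im}}
\title{Preconditioned HSS Method on Shape-Regular Meshes: Necessary and Sufficient Conditions for Spectral Equivalence and Proper Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the diagonally scaled Laplacian preconditioner for Lagrange Finite Element approximations of convection-diffusion equations, on shape-regular simplicial meshes in dimension $d\ge2$ and with exact integration. The diffusion coefficient $a$ is measurable, bounded and uniformly positive. The convective field has nonnegative divergence and is a compact multiplier from $H^1_0$ to $L^2$. We prove that the preconditioner is spectrally equivalent to the Hermitian part of the matrix if and only if $u\mapsto u\nabla a$ is bounded from $H^1_0$ to $L^2$. It gives a proper cluster at $1$ on every shape-regular mesh family if and only if this map is compact. The preconditioned skew-Hermitian part is always properly clustered at $0$. For Lipschitz coefficients with $a$ nonconstant, and under weaker Sobolev assumptions, the worst-case number of outliers at distance $\eps$ has exact order $\eps^{-d}$. This extends the theorems of Russo and Tablino Possio, which require a uniform mesh of a square and $a\in{\bf C}^2$.
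\end{abstract}

\section{Introduction}
This paper concerns the linear systems produced by the Finite Element (FE) discretization of
\begin{equation}\label{eq:model}
\left\{\begin{array}{ll}
\mathrm{div}(-a\nabla u+\beta u)=f & \textrm{in }\Omega\subset\mathbb{R}^d,\\
u=0 & \textrm{on }\partial\Omega.
\end{array}\right.
\end{equation}
Let $A_n(a,\beta)$ be the coefficient matrix. The systems can be solved by the Hermitian/skew-Hermitian splitting iteration \cite{BGN} in its preconditioned form (PHSS) \cite{BGST}, with
\begin{equation}\label{eq:P}
P_n(a)=D_n^{1/2}(a)A_n(1,0)D_n^{1/2}(a),\qquad
D_n(a)=\mathrm{diag}(A_n(a,0))\,\mathrm{diag}^{-1}(A_n(1,0)).
\end{equation}
Applying $P_n^{-1}(a)$ takes one Poisson solve and two diagonal scalings. The scaling by $\sqrt a$ goes back to Concus and Golub \cite{CG}, and its algebraic version was analyzed in \cite{S,ST}.

Our starting point is the work of Russo and Tablino Possio \cite[Theorems 5.3 and 5.5]{RT}. They take linear elements on a uniform mesh of the unit square, a positive $a\in{\bf C}^2$, and $\beta\in{\bf C}^1$ with $\mathrm{div}\,\beta\ge0$. They show that the eigenvalues of $P_n^{-1}\RE(A_n)$ stay in a fixed positive interval and are properly clustered at $1$, and that those of $P_n^{-1}\IM(A_n)$ are bounded and properly clustered at $0$. With Serra Capizzano \cite{RST} they obtained the same conclusions on uniform equilateral meshes. The proofs use a cancellation in Taylor expansions that is due to the symmetry of the mesh. For unstructured meshes and less regular $a$, both papers give numerical evidence only. The preconditioner has recently been used under the name Green--Jacobi in \cite{L}, with a proof for ${\bf C}^2$ coefficients in one dimension. General meshes are covered by the theory of compact-equivalent operators \cite{AK,FKLR}, but there the preconditioner is the Galerkin matrix of a fixed operator with the same principal part as (\ref{eq:model}), which $P_n(a)$ is not. For the unscaled Laplacian, the eigenvalues spread over the range of $a$ \cite{GMNS}.

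Here we consider elements of any fixed degree on shape-regular simplicial meshes of a polyhedral domain, with $d\ge2$ and exact integration. The meshes need not be quasi-uniform. We assume that $a$ lies between two positive constants, that $\mathrm{div}\,\beta\ge0$, and that $u\mapsto u\beta$ is compact from $H^1_0$ to $L^2$, as it is for bounded $\beta$. The behavior of the preconditioner is then decided by the map $u\mapsto u\nabla a$ from $H^1_0$ to $L^2$. Our main result, Theorem \ref{th:main}, says that spectral equivalence holds exactly when this map is bounded, and that proper clustering on all shape-regular families holds exactly when it is compact. If $a$ is continuous on $\overline\Omega$, the second equivalence holds on each single family. The skew-Hermitian part needs no regularity of $a$.

These statements come from upper and lower bounds for the number of outliers in terms of the singular values of the two multiplication maps. For Lipschitz coefficients, for instance, at most $C\eps^{-d}$ eigenvalues are farther than $\eps$ from $1$. There is a mesh family on which this order is attained by every nonconstant Lipschitz $a$. So the count $O(\eps^{-1})$, which the proof in \cite{RT} gives on the uniform planar mesh, fails on general meshes even for analytic coefficients. Our constants depend on the contrast of $a$ and on the size of $\beta$; we claim no robustness in the convection dominated limit.

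The paper is arranged as follows. Section \ref{sec:fem} fixes the FE setting, and section \ref{sec:phss} recalls the PHSS iteration. Section \ref{sec:prec} contains the local estimates for the preconditioner. Sufficient conditions are proved in section \ref{sec:upper} and necessary ones in section \ref{sec:lower}. Section \ref{sec:tests} applies the results to specific coefficients, and section \ref{sec:final} draws the consequences for the iterative methods.

\section{Finite Element setting}\label{sec:fem}
Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain. We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the $L^2$ norms on $\Omega$ and on $\omega$, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The real space $H^1_0=H^1_0(\Omega)$ carries the inner product $(u,v)_1=\int_\Omega\nabla u\cdot\nabla v$ and the norm $|u|_1$. We use the classical notion of Sobolev multiplier \cite{MS}.

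\begin{definition}
A measurable vector field $b$ belongs to $\M$ if
\[
\|b\|_\M=\sup_{0\ne u\in H^1_0}\|ub\|/|u|_1<\infty .
\]
It belongs to $\M_0$ if, in addition, $u\mapsto ub$ is compact from $H^1_0$ to $L^2$. For $b\in\M$ and $t>0$, we let $\nu_b(t)$ be the least codimension of a closed subspace of $H^1_0$ on which $\|ub\|\le t|u|_1$.
\end{definition}

A field $b\in\M$ lies in $\M_0$ if and only if $\nu_b(t)<\infty$ for all $t>0$. In that case $\nu_b(t)$ counts the singular values of $u\mapsto ub$ that exceed $t$, or equivalently the negative Dirichlet eigenvalues of $-\Delta-t^{-2}|b|^2$. The notation $\nabla a\in\M$ includes the requirement $a\in H^1_{\rm loc}(\Omega)$.

The next statement collects the Cwikel--Lieb--Rozenblum bound, its planar counterpart due to Birman and Solomyak, and the related Weyl formula.

\begin{theorem}\emph{\cite{BiS,Lieb,Roz}}\label{th:clr}
Let $q=d$ if $d\ge3$, and let $q>2$ if $d=2$. Every $b\in L^q(\Omega)^d$ belongs to $\M_0$ and satisfies
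\[
\nu_b(t)\le C(\Omega,q)\,\|b\|_{L^q}^d\,t^{-d},\qquad
\lim_{t\to0}t^d\nu_b(t)=\frac{|B_1|}{(2\pi)^d}\int_\Omega|b|^d,
\]
where $|B_1|$ is the volume of the unit ball.
\end{theorem}

Our standing assumptions are
\begin{equation}\label{eq:hyp}
\left\{\begin{array}{l}
a\textrm{ is measurable and } 0<a_-\le a\le a_+<\infty,\\
\beta\in\M_0\textrm{ and }\mathrm{div}\,\beta\ge0\textrm{ in the sense of distributions.}
\end{array}\right.
\end{equation}
Put $s=\sqrt a$ and $\Lambda=a_++\|\beta\|_\M$. The symmetric part of the bilinear form of (\ref{eq:model}) is
\[
r(u,v)=\int_\Omega a\nabla u\cdot\nabla v-\frac12\int_\Omega\beta\cdot(u\nabla v+v\nabla u).
\]
We have $-\int_\Omega u\beta\cdot\nabla u\ge0$ for $u\in C_c^\infty(\Omega)$, and hence on $H^1_0$ by density. Therefore
\begin{equation}\label{eq:r}
a_-|u|_1^2\le\|s\nabla u\|^2\le r(u,u)\le\|s\nabla u\|^2+\|u\beta\|\,|u|_1\le\Lambda|u|_1^2 .
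\end{equation}

A conforming simplicial mesh $\T_h$ of $\Omega$ is \emph{$\gamma$-regular} if every element $K$, of diameter $h_K$, contains a ball of diameter $h_K/\gamma$. A \emph{regular family} $\{\T_h\}$ is a sequence of $\gamma$-regular meshes, for some fixed $\gamma$, with $h=\max_Kh_K\to0$. Let $V_h\subset H^1_0$ be the space of continuous piecewise polynomials of a fixed degree $p\ge1$. Its equispaced Lagrange nodes inside $\Omega$ are $x_1,\dots,x_n$, and its nodal basis is $\varphi_1,\dots,\varphi_n$. We identify $u=\sum_iu_i\varphi_i$ with the vector $\mathbf u=(u_i)$. Nodal interpolation is denoted by $I_h$, and the orthogonal projection of $H^1_0$ onto $V_h$ by $R_h$. Along a regular family, $R_hu\to u$ for every $u\in H^1_0$.

The FE matrix is $A_n=A_n(a,\beta)=\Theta_n+\Psi_n$, where
\[
(\Theta_n)_{ij}=\int_\Omega a\nabla\varphi_i\cdot\nabla\varphi_j,\qquad
(\Psi_n)_{ij}=-\int_\Omega(\nabla\varphi_i\cdot\beta)\varphi_j .
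\]
The integrals are exact, except in Remark \ref{rem:quad}. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d,p,\gamma,a_-,a_+$.

Let $\omega_i$ be the interior of the union of the elements containing $x_i$, and let $h_i$ be its diameter. We use the following standard consequences of shape regularity. The patch $\omega_i$ consists of at most $C$ elements, all of diameter at least $ch_i$, and it meets at most $C$ other patches. The Poincar\'e inequality for functions of mean zero holds on $\omega_i$ with constant $Ch_i$. Finally, $|\nabla\varphi_i|\le Ch_i^{-1}$, $|\varphi_i|_1^2\ge ch_i^{d-2}$, and
\begin{equation}\label{eq:inv}
|u(x)-u_i|\le Ch_i^{1-d/2}\|\nabla u\|_{\omega_i}\qquad(u\in V_h,\ x\in\overline\omega_i).
\end{equation}

\section{The PHSS iteration}\label{sec:phss}
Write $\RE(A_n)=(A_n+A_n^T)/2$ and $\IM(A_n)=(A_n-A_n^T)/(2\mathrm i)$. Since $\mathbf v^T\RE(A_n)\mathbf u=r(u,v)$, the first matrix is positive definite. With $P_n=P_n(a)$, set
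\[
H_n=P_n^{-1/2}\RE(A_n)P_n^{-1/2},\qquad Y_n=\mathrm i\,P_n^{-1/2}\IM(A_n)P_n^{-1/2}.
\]
Then $H_n$ is symmetric positive definite and $Y_n$ is real and skew-symmetric. For $\alpha>0$, the PHSS method \cite{BGST} for $A_n\mathbf x=\mathbf f$ is
\[
\left\{\begin{array}{lcl}
(\alpha P_n+\RE(A_n))\mathbf x^{k+1/2}&=&(\alpha P_n-\mathrm i\,\IM(A_n))\mathbf x^k+\mathbf f,\\
(\alpha P_n+\mathrm i\,\IM(A_n))\mathbf x^{k+1}&=&(\alpha P_n-\RE(A_n))\mathbf x^{k+1/2}+\mathbf f .
\end{array}\right.
\]
Each step multiplies the scaled error $P_n^{1/2}(\mathbf x^k-\mathbf x)$ by
\[
M_n=(\alpha I+Y_n)^{-1}(\alpha I+H_n)^{-1}(\alpha I-H_n)(\alpha I-Y_n).
\]
Thus $\|M_n^k\|_2$ is the worst-case error reduction after $k$ steps in the $P_n$-norm. The first estimate below follows the argument of \cite{BGN,BGST}.

\begin{lemma}\label{lem:phss}
Let $\theta=1+\|Y_n\|_2/\alpha$, and let $\varrho$ be the maximum of $|\alpha-\lambda|/(\alpha+\lambda)$ over the eigenvalues $\lambda$ of $H_n$. For every $k\ge1$ and every unit vector $\mathbf x$,
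\[
\|M_n^k\|_2\le\theta\varrho^k,\qquad
\|M_n^k\mathbf x\|_2\ge1-2k\theta\alpha^{-1}\|(H_n+Y_n)\mathbf x\|_2 .
\]
\end{lemma}
\begin{proof}
The matrix $(\alpha I+Y_n)M_n(\alpha I+Y_n)^{-1}$ is the product of $(\alpha I+H_n)^{-1}(\alpha I-H_n)$, of norm $\varrho<1$, and of an orthogonal matrix. The condition number of $\alpha I+Y_n$ is at most $\theta$. This gives the first bound. The second follows from the first and from the identities $I-M_n^k=\sum_{j<k}M_n^j(I-M_n)$ and
\[
I-M_n=2\alpha(\alpha I+Y_n)^{-1}(\alpha I+H_n)^{-1}(H_n+Y_n),
\]
since both inverses have norm at most $1/\alpha$.
\end{proof}

\section{Preconditioning strategy and local estimates}\label{sec:prec}
The diagonal entries of $D_n(a)$ are the local averages
\begin{equation}\label{eq:abar}
\bar a_i=\int_\Omega a\,m_i\in[a_-,a_+],\qquad m_i=\frac{|\nabla\varphi_i|^2}{|\varphi_i|_1^2}\le Ch_i^{-d}.
\end{equation}
Define $S_h:V_h\to V_h$ by $S_hu=\sum_i\bar a_i^{1/2}u_i\varphi_i$. Then $\mathbf v^TP_n\mathbf u=(S_hu,S_hv)_1$. Hence the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $P_n^{-1}\RE(A_n)$ are the min-max values of the quotient
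\begin{equation}\label{eq:ray}
r(u,u)/|S_hu|_1^2,\qquad 0\ne u\in V_h .
\end{equation}

To compare $\nabla S_hu$ with $s\nabla u$ we need a nonnegative substitute for $\varphi_i$. Let $\chi_v$ be the piecewise linear hat function of a mesh vertex $v$, boundary vertices included, and put
\[
\psi_i(x)=\min\{\chi_v(x)/\chi_v(x_i):\ \chi_v(x_i)>0\}.
\]
For $p=1$ this is $\varphi_i$. In general $\psi_i(x_i)=1$, the function $\psi_i$ decreases linearly to $0$ along each segment from $x_i$ to $\partial\omega_i$, and it vanishes outside $\omega_i$. So $\psi_i\in H^1_0$, and
\begin{equation}\label{eq:psi}
0\le\psi_i\le1,\quad|\nabla\psi_i|\le Ch_i^{-1},\quad
(x-x_i)\cdot\nabla\psi_i=\psi_i-1\ \textrm{ a.e. in }\omega_i,\quad|\varphi_i|\le C\psi_i .
\end{equation}
The gradient bound holds because the nonzero values $\chi_v(x_i)$ are at least $1/p$. The last bound holds because, on each element of the patch, every $\chi_v$ with $\chi_v(x_i)>0$ is a factor of the Lagrange polynomial $\varphi_i$.

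The first lemma is a case of the weighted Poincar\'e inequality of Boas and Straube \cite{BoS}. We give a proof to make the uniformity of the constant clear.

\begin{lemma}\label{lem:poinc}
If $\nabla a\in\M$, then $\|a-\bar a_i\|_{\omega_i}\le Ch_i\|\psi_i\nabla a\|$ for every $i$.
\end{lemma}
\begin{proof}
Let $\omega'=\{\psi_i>1/(2d+2)\}$, which is a homothetic copy of $\omega_i$. Let $\mu$ be the mean of $a$ on $\omega'$, and $g=a-\mu$. The Poincar\'e inequality gives $\|g\|_{\omega'}\le Ch_i\|\psi_i\nabla a\|$.

For $\tau>0$ the field $(\psi_i-\tau)_+(x-x_i)$ is Lipschitz and compactly supported in $\Omega$. By (\ref{eq:psi}), its divergence is $(d+1)\psi_i-1-d\tau$ on $\{\psi_i>\tau\}$. Integrating by parts against $g^2$ and letting $\tau\to0$, we get
\begin{align*}
\|g\|_{\omega_i}^2&=(d+1)\int_{\omega_i}\psi_ig^2+2\int_{\omega_i}g\,\psi_i\,(x-x_i)\cdot\nabla a\\
&\le\tfrac12\|g\|_{\omega_i}^2+(d+1)\|g\|_{\omega'}^2+2h_i\|g\|_{\omega_i}\|\psi_i\nabla a\| .
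\end{align*}
Hence $\|g\|_{\omega_i}\le Ch_i\|\psi_i\nabla a\|$. The claim follows, since $|\bar a_i-\mu|\le Ch_i^{-d/2}\|g\|_{\omega_i}$ by (\ref{eq:abar}).
\end{proof}

For $b\in\M$ and $u\in V_h$, define the lumped seminorm $[u]_b$ by
\[
[u]_b^2=\sum_iu_i^2\,\|\psi_ib\|^2 .
\]
The next lemma shows that lumping preserves the singular value counts up to constants, however irregular $b$ is inside the elements.

\begin{lemma}\label{lem:lump}
Let $b\in\M$ and $t>0$. There is a subspace $Z\subset V_h$ of codimension at most $C\nu_b(t)$ on which $[u]_b\le Ct|u|_1$. In particular, $[u]_b\le C\|b\|_\M|u|_1$ on all of $V_h$.
\end{lemma}
\begin{proof}
We may assume $\nu_b(t)<\infty$. Let $W\subset H^1_0$ have codimension $\nu_b(t)$, with $\|ub\|\le t|u|_1$ on $W$. Put $J=\{i:\|\psi_ib\|>t|\psi_i|_1\}$. A greedy selection gives $J'\subset J$ with pairwise disjoint patches and $\#J\le C\,\#J'$. Every nonzero $u$ in the span of $\{\psi_i\}_{i\in J'}$ satisfies $\|ub\|>t|u|_1$. This span therefore meets $W$ trivially, and $\#J'\le\nu_b(t)$. It follows that
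\[
Z=\{u\in V_h\cap W:\ u_i=0\textrm{ for all }i\in J\}
\]
has codimension at most $C\nu_b(t)$ in $V_h$.

Let $u\in Z$. By (\ref{eq:inv}), $u_i^2\le2u(x)^2+Ch_i^{2-d}\|\nabla u\|_{\omega_i}^2$ for $x\in\omega_i$. Multiply by $\psi_i^2|b|^2$, integrate, and sum over $i\notin J$. For these indices $\|\psi_ib\|^2\le Ct^2h_i^{d-2}$, so
\[
[u]_b^2\le C\|ub\|^2+Ct^2\sum_i\|\nabla u\|_{\omega_i}^2\le Ct^2|u|_1^2 .
\]
The last claim follows because $\nu_b(t)=0$ for $t\ge\|b\|_\M$.
\end{proof}

\begin{lemma}\label{lem:comm}
If $\nabla a\in\M$, then for every $u\in V_h$ and either sign
\begin{equation}\label{eq:comm}
\|\nabla S_h^{\pm1}u-s^{\pm1}\nabla u\|\le C[u]_{\nabla a},\qquad
|S_h^{\pm1}u|_1\le C(1+\|\nabla a\|_\M)|u|_1 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\nabla S_h^{\pm1}u-s^{\pm1}\nabla u=\sum_i(\bar a_i^{\pm1/2}-a^{\pm1/2})u_i\nabla\varphi_i$, and at most $C$ terms are nonzero on each element. The functions $t^{\pm1/2}$ are Lipschitz on $[a_-,a_+]$. So the squared norm of the sum is at most $C\sum_iu_i^2h_i^{-2}\|a-\bar a_i\|_{\omega_i}^2$. Lemma \ref{lem:poinc} gives the first bound, and Lemma \ref{lem:lump} then gives the second.
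\end{proof}

\section{Spectral analysis and clustering properties in the case of shape-regular meshes}\label{sec:upper}
We begin with the terminology.

\begin{definition}
Let $N_\RE(\eps;\T_h)$ be the number of eigenvalues of $P_n^{-1}\RE(A_n)$ outside $[1-\eps,1+\eps]$, and let $N_\IM(\eps;\T_h)$ be the number of eigenvalues of $P_n^{-1}\IM(A_n)$ outside $[-\eps,\eps]$. On a regular family, these matrix sequences are \emph{properly clustered}, at $1$ and at $0$ respectively, if the corresponding count is bounded in $h$ for each $\eps>0$. \emph{Spectral equivalence} means that all the eigenvalues of $P_n^{-1}\RE(A_n)$ lie in a compact subset of $(0,\infty)$ independent of $h$.
\end{definition}

\begin{theorem}\label{th:re}
Assume \emph{(\ref{eq:hyp})} and $\nabla a\in\M$. On every $\gamma$-regular mesh,
\begin{equation}\label{eq:equiv}
c\,(1+\|\nabla a\|_\M)^{-2}\le\lambda_1\le\lambda_n\le C\Lambda\,(1+\|\nabla a\|_\M)^2,
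\end{equation}
and for $0<\eps\le1/2$,
\begin{equation}\label{eq:upper}
N_\RE(\eps;\T_h)\le C\big(\nu_{\nabla a}(c\eps)+\nu_\beta(c\eps)\big).
\end{equation}
\end{theorem}
\begin{proof}
Inserting (\ref{eq:r}) and the second bound of (\ref{eq:comm}) in the quotient (\ref{eq:ray}) gives (\ref{eq:equiv}).

Let $t>0$. Intersect the subspace of Lemma \ref{lem:lump} for $b=\nabla a$ with a subspace of codimension $\nu_\beta(t)$ on which $\|u\beta\|\le t|u|_1$. The intersection has codimension $m\le C\nu_{\nabla a}(t)+\nu_\beta(t)$ in $V_h$. On it, (\ref{eq:comm}) and (\ref{eq:r}) give
\[
\big|\,|S_hu|_1-\|s\nabla u\|\,\big|\le Ct\|s\nabla u\|,\qquad
0\le r(u,u)-\|s\nabla u\|^2\le Ct\|s\nabla u\|^2 .
\]
If $t=c\eps$ with $c$ small enough, the quotient (\ref{eq:ray}) lies in $[1-\eps,1+\eps]$ on this subspace. By the Courant--Fischer theorem, at most $m$ eigenvalues lie on each side of that interval.
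\end{proof}

For the skew-Hermitian part no condition on $\nabla a$ is needed, because a symmetric diagonal scaling preserves skew-symmetry.

\begin{theorem}\label{th:im}
Assume \emph{(\ref{eq:hyp})} only. On every $\gamma$-regular mesh and for every $\eps>0$,
\[
\|Y_n\|_2\le C\|\beta\|_\M,\qquad N_\IM(\eps;\T_h)\le C\nu_\beta(c\eps).
\]
Hence $\{P_n^{-1}\IM(A_n)\}$ is spectrally bounded and properly clustered at $0$ on every regular family.
\end{theorem}
\begin{proof}
Let $B=D_n^{-1/2}\Psi_nD_n^{-1/2}$. Then $P_n^{-1}\IM(A_n)$ is similar to $A_n(1,0)^{-1}\IM(B)$. The entry $B_{ij}$ vanishes unless $x_i\in\overline\omega_j$. By (\ref{eq:abar}) and (\ref{eq:psi}), $|B_{ij}|\le Ch_j^{d/2-1}\|\psi_j\beta\|$. For $\mathbf x=\mathbf u+\mathrm i\mathbf v$ with $u,v\in V_h$,
\[
\mathbf x^H\IM(B)\mathbf x=\sum_{i,j}B_{ij}(u_iv_j-v_iu_j)
=\sum_{i,j}B_{ij}\big((u_i-u_j)v_j-(v_i-v_j)u_j\big).
\]
Applying (\ref{eq:inv}) on $\omega_j$ and the Cauchy--Schwarz inequality, we obtain
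\[
|\mathbf x^H\IM(B)\mathbf x|\le C\big([v]_\beta|u|_1+[u]_\beta|v|_1\big),
\]
whereas $\mathbf x^HA_n(1,0)\mathbf x=|u|_1^2+|v|_1^2$. By Lemma \ref{lem:lump}, the ratio of these two forms is at most $C\|\beta\|_\M$ on $\mathbb{C}^n$, and at most $Ct$ on a subspace $Z+\mathrm iZ$ of codimension at most $C\nu_\beta(t)$. Take $t=c\eps$ and apply the Courant--Fischer theorem.
\end{proof}

\begin{remark}\label{rem:quad}
\rm Let $p=1$, let $a$ and $\beta$ be Lipschitz, and suppose that the barycentric quadrature rule is used. Here the constants may also depend on $a$, $\beta$ and $\Omega$. The new diagonal entries lie in $[a_-,a_+]$ and satisfy $|\bar a_i-a|\le Ch_i$ on $\omega_i$. So Lemma \ref{lem:poinc} holds with a constant field in place of $\nabla a$, and both theorems apply to the new $P_n$ and the exact $A_n$. Quadrature changes the bilinear form by at most $Ch|u|_1|v|_1$, and therefore moves the eigenvalues by $O(h)$. Spectral equivalence for small $h$ and both proper clusters are preserved.
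\end{remark}

\section{Necessary conditions and lower bounds for the number of outliers}\label{sec:lower}
The converse statements are proved by letting $h\to0$. We assume (\ref{eq:hyp}) throughout this section.

\begin{lemma}\label{lem:lim}
Let $\{\T_h\}$ be a regular family.
\begin{enumerate}
\item[{\rm(i)}] If $u_h\in V_h$ and $u_h\to u$ in $L^2$, then $S_h^{\pm1}u_h\to s^{\pm1}u$ in $L^2$.
\item[{\rm(ii)}] Let $Z_h\subset V_h$ be subspaces of codimension at most $m$. There are a subsequence and a closed subspace $W\subset H^1_0$ of codimension at most $m$ such that, along this subsequence, every $u\in W$ is the $H^1_0$ limit of some $u_h\in Z_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $V_h$, $\|u\|^2$ is uniformly equivalent to $\sum_ih_i^du_i^2$. So the operators $S_h^{\pm1}$ are uniformly bounded in $L^2$, and it suffices to treat $u\in C_c^\infty(\Omega)$ and $u_h=I_hu$. Then
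\[
\|S_h^{\pm1}u_h-s^{\pm1}u_h\|\le C\|u\|_{L^\infty}\Big(\sum_i\|a-\bar a_i\|_{\omega_i}^2\Big)^{1/2}.
\]
The last factor is a seminorm of $a$, bounded by $C\|a\|$ in view of (\ref{eq:abar}). It tends to zero for uniformly continuous functions, and hence for every $a\in L^2$.

(ii) Let $e_{h,1},\dots,e_{h,m}$ be an orthonormal basis of the orthogonal complement of $Z_h$ in $(V_h,(\cdot,\cdot)_1)$, padded with zeros if necessary. Along a subsequence, $e_{h,j}\rightharpoonup e_j$ in $H^1_0$ for each $j$. Take $W=\{e_1,\dots,e_m\}^\perp$ and, for $u\in W$, take $u_h=R_hu-\sum_j(u,e_{h,j})_1e_{h,j}$.
\end{proof}

\begin{theorem}\label{th:fail}
Assume \emph{(\ref{eq:hyp})} and $\nabla a\notin\M$. On every regular family and for every fixed $j\ge1$,
\[
\lambda_j\to0\quad\textrm{and}\quad\lambda_{n+1-j}\to\infty\qquad\textrm{as }h\to0 .
\]
\end{theorem}
\begin{proof}
Suppose that $\lambda_j\ge\delta>0$ along a subsequence. On the span $Z_h$ of the eigenvectors for $\lambda_j,\dots,\lambda_n$ we have $\delta|S_hu|_1^2\le\Lambda|u|_1^2$. Let $W$, $u\in W$ and $u_h$ be as in Lemma \ref{lem:lim}(ii). Then $S_hu_h$ is bounded in $H^1_0$ and tends to $su$ in $L^2$, so $su\in H^1_0$. The space
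\[
X=\{u\in H^1_0:\ su\in H^1_0\}
\]
thus contains $W$. It is therefore closed and of finite codimension.

We claim that $X=H^1_0$. Multiplication by any coordinate function maps $X$ into itself. These $d$ commuting operators therefore act on the annihilator of $X$, a finite-dimensional subspace of $H^{-1}(\Omega)$. If the annihilator were nonzero, its complexification would contain a common eigenvector $T\ne0$. Then $|x-\zeta|^2T=0$ for some $\zeta\in\mathbb{C}^d$, so $T$ would be supported in at most one point. Since $d\ge2$, the test functions that vanish near a given point are dense in $H^1_0$. Hence $T=0$, which proves the claim.

By the closed graph theorem, multiplication by $s$ is bounded on $H^1_0$. In particular $s\in H^1_{\rm loc}$, and the identity $u\nabla s=\nabla(su)-s\nabla u$ gives $\nabla s\in\M$. So $\nabla a=2s\nabla s\in\M$, a contradiction.

Suppose now that $\lambda_{n+1-j}\le\delta^{-1}$ along a subsequence. Let $Z_h$ be the image under $S_h$ of the span of the first $n+1-j$ eigenvectors. On it, $\delta a_-|S_h^{-1}v|_1^2\le|v|_1^2$. The same argument gives $\nabla(1/s)\in\M$, and again $\nabla a\in\M$.
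\end{proof}

From now on $\nabla a\in\M$. By the product rule and density, multiplication by $s^{\pm1}$ is then bounded on $H^1_0$. The next lemma describes what a bound on the number of outliers implies in the limit.

\begin{lemma}\label{lem:few}
Let $\nabla a\in\M$ and $0<\eps\le1/2$, and suppose that $N_\RE(\eps;\T_h)\le m$ on a regular family. There are a subsequence and a closed subspace $W\subset H^1_0$ of codimension at most $m$ such that every $u\in W$ is the $H^1_0$ limit of some $u_h\in V_h$ with
\begin{equation}\label{eq:fewa}
\limsup_{h\to0}|S_hu_h-su|_1\le\eps\sqrt{2\Lambda}\,|u|_1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:fewb}
|(su,sv)_1-r(u,v)|\le\eps\sqrt{2\Lambda}\,|u|_1|sv|_1\qquad(u\in W,\ v\in H^1_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_h$ be spanned by the eigenvectors whose eigenvalues lie in $[1-\eps,1+\eps]$. Take $W$, $u\in W$ and $u_h\in Z_h$ from Lemma \ref{lem:lim}(ii). On $Z_h$ the operator $I-P_n^{-1}\RE(A_n)$ has $P_n$-norm at most $\eps$. Also $|S_hu_h|_1^2\le2r(u_h,u_h)\le2\Lambda|u_h|_1^2$. Hence
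\begin{equation}\label{eq:res}
|(S_hu_h,w)_1-r(u_h,S_h^{-1}w)|\le\eps\sqrt{2\Lambda}\,|u_h|_1|w|_1\qquad\textrm{for all }w\in V_h .
\end{equation}

First choose $w=w_h=S_hu_h-R_h(su)$. By (\ref{eq:comm}) and Lemma \ref{lem:lim}(i), both $w_h$ and $S_h^{-1}w_h$ are bounded in $H^1_0$ and tend to zero in $L^2$. So they tend to zero weakly in $H^1_0$. Since $u_h$ and $R_h(su)$ converge strongly, we get $r(u_h,S_h^{-1}w_h)\to0$ and $(S_hu_h,w_h)_1=|w_h|_1^2+o(1)$. Thus $|w_h|_1^2\le\eps\sqrt{2\Lambda}\,|u|_1|w_h|_1+o(1)$, which yields (\ref{eq:fewa}).

Next choose $w=R_h(sv)$, which tends strongly to $sv$. For the same reasons, $S_hu_h\rightharpoonup su$ and $S_h^{-1}w\rightharpoonup v$. Passing to the limit in (\ref{eq:res}) gives (\ref{eq:fewb}).
\end{proof}

We now build meshes on which $S_hu_h$ cannot be close to $su$ unless $u\nabla a$ is small. If $a$ is affine, then $\bar a_i=a(x_i+\delta(x_i))$, where
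\[
\delta(x_i)=\int_\Omega(x-x_i)\,m_i(x)\,dx .
\]
The displacement $\delta(x_i)$ vanishes on a centrally symmetric patch. We shall make it vary by an amount of order $h_K$ inside every element $K$.

To \emph{split} a simplex at an interior point means to join that point to its $d+1$ facets. Start from any regular family $\{\T_h\}$. Split each $K\in\T_h$ at its barycenter, and select two of the pieces, $K'$ and $K''$. Let $z_*$ be the barycenter of $K''$. Let $v_0,\dots,v_d$ be the vertices of $K'$, let $g$ be its barycenter, and put $z_l=\frac34v_l+\frac14g$. For $l=0,\dots,d$, the mesh $\T_h^l$ is obtained by splitting, in every $K$, the piece $K''$ at $z_*$ and the piece $K'$ at $z_l$.

These meshes are conforming. Their elements inside $K$ have volume at least $c|K|$, so they form regular families. A superscript $l$ marks the objects related to $\T_h^l$. The displacement $\delta(z_l)$ is computed in $\T_h^l$, while $\delta(z_*)$ does not depend on $l$. We denote by $\{\T_h^*\}$ the single regular family that lists $\T_h^0,\dots,\T_h^d$ for each $h$ in turn. It does not depend on $a$ or $\beta$.

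\begin{lemma}\label{lem:disp}
For every $K\in\T_h$ and $\xi\in\mathbb{R}^d$,
\[
\max_{0\le l\le d}\big|\xi\cdot(\delta(z_l)-\delta(z_*))\big|\ge ch_K|\xi| .
\]
\end{lemma}
\begin{proof}
The basis function of the vertex $z_l$ is $L(\chi_{z_l})$, where $L(t)=\prod_{k=0}^{p-1}\frac{pt-k}{k+1}$. Parametrize the piece of $K'$ over a facet $F$ by $x=z_l+\tau(y-z_l)$, with $y\in F$ and $0<\tau<1$. On this piece $\chi_{z_l}=1-\tau$ and $\nabla\chi_{z_l}$ is constant. So $|\nabla L(\chi_{z_l})|^2dx$ is a constant multiple of $L'(1-\tau)^2\tau^{d-1}d\tau\,dy$. Consequently
\[
\delta(z_l)=\kappa\,(y_l-z_l),\qquad
\kappa=\frac{\int_0^1L'(1-\tau)^2\tau^d\,d\tau}{\int_0^1L'(1-\tau)^2\tau^{d-1}\,d\tau}>0,
\]
where $y_l$ is a convex combination of the facet barycenters $((d+1)g-v_j)/d$, $j=0,\dots,d$.

Let $\xi\cdot v_j$ be largest for $j=l$ and smallest for $j=l'$, and put $w=\xi\cdot(v_l-v_{l'})$. By shape regularity, $w\ge ch_K|\xi|$. We have $\xi\cdot(z_l-z_{l'})=3w/4$ and $|\xi\cdot(y_l-y_{l'})|\le w/d\le w/2$. Therefore $|\xi\cdot(\delta(z_l)-\delta(z_{l'}))|\ge\kappa w/4$, and the triangle inequality gives the claim.
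\end{proof}

\begin{lemma}\label{lem:osc}
Let $\nabla a\in\M$. If $u_h^l\in V_h^l$ and $u_h^l\to u$ in $H^1_0$ for $l=0,\dots,d$, then
\[
\liminf_{h\to0}\sum_{l=0}^d|S_h^lu_h^l-su|_1^2\ge c\,\|u\nabla a\|^2 .
\]
\end{lemma}
\begin{proof}
The operators $S_h^l$ are uniformly bounded in $H^1_0$, and the maps $u\mapsto su\in H^1_0$ and $u\mapsto u\nabla a\in L^2$ are bounded. By approximation it is enough to treat $u\in C_c^\infty(\Omega)$ and $u_h^l=I_h^lu$. For $x$ in the interior of $K\in\T_h$, set
\[
f_h(x)=|K|^{-1}\sum_l\|\nabla(S_h^lu_h^l-su)\|_K^2 .
\]
The sum in the statement equals $\int_\Omega f_h$. By Fatou's lemma, it suffices to prove that $\liminf_hf_h(x)\ge c|u(x)\nabla s(x)|^2$ almost everywhere.

Almost every $x$ lies in the interior of an element $K=K(x,h)$ of each $\T_h$ and satisfies, as $h\to0$,
\begin{gather}
|K|^{-1}\int_K|a(y)-a(x)-\nabla a(x)\cdot(y-x)|\,dy=o(h_K),\label{eq:diff}\\
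|K|^{-1}\int_K|\nabla(su)(y)-\nabla(su)(x)|^2\,dy=o(1).\label{eq:leb}
\end{gather}
These follow from the almost everywhere $L^1$ differentiability of Sobolev functions \cite[section 6.1]{EG} and from Lebesgue's theorem, since $K$ fills a fixed fraction of the ball $B(x,h_K)$. Fix such an $x$ at which the chain and product rules also hold. Put $\xi=u(x)\nabla s(x)$ and $\ell(y)=(su)(x)+\nabla(su)(x)\cdot(y-x)$.

The patches of the nodes $z=z_l$ and $z=z_*$ are contained in $K$. By (\ref{eq:abar}) and (\ref{eq:diff}), the entry of $D_n(a)$ at $z$ is $a(x)+\nabla a(x)\cdot(z+\delta(z)-x)+o(h_K)$. Taking the square root and multiplying by $u(z)$, we find
\[
(S_h^lu_h^l)(z)=\ell(z)+\xi\cdot\delta(z)+o(h_K).
\]
The function $e_l=S_h^lu_h^l-\ell$ is a continuous piecewise polynomial on $K$. An inverse inequality gives
\[
|K|^{-1/2}\|\nabla e_l\|_K\ge ch_K^{-1}|e_l(z_l)-e_l(z_*)|
=ch_K^{-1}|\xi\cdot(\delta(z_l)-\delta(z_*))|+o(1).
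\]
By (\ref{eq:leb}), replacing $\ell$ by $su$ changes the left side by $o(1)$. Lemma \ref{lem:disp} now yields $\liminf_hf_h(x)\ge c|\xi|^2$.
\end{proof}

We can now prove the lower bound that corresponds to (\ref{eq:upper}).

\begin{theorem}\label{th:lower}
Assume \emph{(\ref{eq:hyp})} and $\nabla a\in\M$. On the family $\{\T_h^*\}$, for $0<\eps\le1/2$,
\[
\limsup_{h\to0}N_\RE(\eps;\T_h^*)\ge\frac1{d+1}\,\nu_{\nabla a}\big(C\sqrt\Lambda\,\eps\big).
\]
\end{theorem}
\begin{proof}
Let $m$ be the upper limit, which we may assume finite. Then $N_\RE(\eps;\T_h^l)\le m$ for all $l$ and all small $h$. Apply Lemma \ref{lem:few} for $l=0,\dots,d$ in turn, passing to a further subsequence each time. The intersection $W$ of the resulting subspaces has codimension at most $(d+1)m$. For $u\in W$, Lemma \ref{lem:osc} and (\ref{eq:fewa}), applied along the final subsequence, give $c\|u\nabla a\|^2\le2(d+1)\Lambda\eps^2|u|_1^2$. Hence $\nu_{\nabla a}(C\sqrt\Lambda\,\eps)\le(d+1)m$.
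\end{proof}

\begin{theorem}\label{th:main}
Let $d\ge2$ and $p\ge1$, and assume \emph{(\ref{eq:hyp})}.
\begin{enumerate}
\item[{\rm(i)}] On any given regular family, spectral equivalence holds if and only if $\nabla a\in\M$.
\item[{\rm(ii)}] The sequence $\{P_n^{-1}\RE(A_n)\}$ is properly clustered at $1$ on every regular family if and only if $\nabla a\in\M_0$.
\item[{\rm(iii)}] If $a$ is continuous on $\overline\Omega$, then on any given regular family this sequence is properly clustered at $1$ if and only if $\nabla a\in\M_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In all three statements, sufficiency follows from Theorem \ref{th:re}. By Theorem \ref{th:fail}, either spectral equivalence or proper clustering on one regular family forces $\nabla a\in\M$. This proves (i). If there is a proper cluster on $\{\T_h^*\}$, Theorem \ref{th:lower} shows that $\nu_{\nabla a}(t)<\infty$ for all $t>0$. This proves (ii).

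For (iii), assume proper clustering on one regular family, and let $u_k\rightharpoonup0$ in $H^1_0$ with $|u_k|_1\le1$. We must show that $\|u_k\nabla s\|\to0$. Given $\eta>0$, choose a polynomial $\tilde s$ with $|s-\tilde s|\le\eta$ on $\overline\Omega$. Put $v_k=(1-\tilde s/s)u_k$, so that $v_k\rightharpoonup0$ in $H^1_0$.

The distance from $u_k$ to any closed subspace of finite codimension tends to zero. Since (\ref{eq:fewb}) is available for every $\eps\le1/2$, it follows that $(su_k,sv_k)_1-r(u_k,v_k)\to0$. The convective part of $r(u_k,v_k)$ tends to zero because $\beta\in\M_0$. Hence the quantity
\begin{align*}
(su_k,sv_k)_1-\int_\Omega a\nabla u_k\cdot\nabla v_k
&=\int_\Omega\nabla s\cdot\nabla(su_kv_k)
=\int_\Omega\nabla s\cdot\nabla\big((s-\tilde s)u_k^2\big)\\
&=\|u_k\nabla s\|^2-\int_\Omega u_k^2\nabla s\cdot\nabla\tilde s
+2\int_\Omega(s-\tilde s)u_k\nabla s\cdot\nabla u_k
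\end{align*}
tends to zero. In the last line, the second term tends to zero because $\|u_k\|\to0$ and $\|u_k\nabla s\|$ is bounded. The third has modulus at most $2\eta\|\nabla s\|_\M$. Thus $\limsup_k\|u_k\nabla s\|^2\le2\eta\|\nabla s\|_\M$, and $\eta$ is arbitrary.
\end{proof}

Theorems \ref{th:re}, \ref{th:im} and \ref{th:lower}, combined with Theorem \ref{th:clr}, give the exact order of the number of outliers.

\begin{corollary}\label{cor:count}
Assume \emph{(\ref{eq:hyp})}, $a\in W^{1,q}(\Omega)$ and $\beta\in L^q(\Omega)^d$, where $q=d$ if $d\ge3$ and $q>2$ if $d=2$. On every $\gamma$-regular mesh and for $0<\eps\le1/2$,
\[
N_\RE(\eps;\T_h)+N_\IM(\eps;\T_h)\le C'\big(\|\nabla a\|_{L^q}^d+\|\beta\|_{L^q}^d\big)\eps^{-d},
\]
where $C'$ also depends on $\Omega$ and $q$. On the family $\{\T_h^*\}$,
\[
\liminf_{\eps\to0}\ \eps^d\limsup_{h\to0}N_\RE(\eps;\T_h^*)\ge c\,\Lambda^{-d/2}\int_\Omega|\nabla a|^d .
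\]
\end{corollary}

\section{Test coefficients}\label{sec:tests}
We report no new computations. Instead we apply the theorems to the coefficients tested in \cite{RT} and to some borderline examples.

The tests in \cite{RT} use $\Omega=(0,1)^2$ and $\beta=(x,y)^T$. The coefficients $e^{x+y}$, $e^{x+|y-1/2|^{3/2}}$ and $e^{x+|y-1/2|}$ are Lipschitz. Spectral equivalence and both proper clusters therefore hold on every regular family, structured or not. Remark \ref{rem:quad} covers the one-point quadrature used there.

The fourth coefficient in \cite{RT} jumps from $1$ to $10$ across $y=1/2$, so it is not in $H^1_{\rm loc}$. By Theorem \ref{th:fail}, spectral equivalence and proper clustering at $1$ fail on every regular family. By Theorem \ref{th:im}, the skew-Hermitian part is still properly clustered at $0$. This confirms what the experiments in \cite{RT} suggested.

On the same square, let $a=1+|y-1/2|^\tau$ with $\tau>0$. If $\tau>1/2$, then $a\in W^{1,q}$ for some $q>2$. If $\tau\le1/2$, then $a\notin H^1_{\rm loc}$. So spectral equivalence and proper clustering at $1$ hold exactly when $\tau>1/2$. In particular, H\"older continuity is not sufficient.

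Continuity is not necessary either. Let $d\ge3$ and $0\in\Omega\subset B(0,1/2)$. The discontinuous function $a=2+\sin\log\log(1/|x|)$ belongs to $W^{1,d}$, so both properties hold.

Finally, on the same domain, let $a=2+(e\cdot x)/|x|$ with $e$ a unit vector. Hardy's inequality gives $\nabla a\in\M$. For a test function $u$ supported near $0$, the functions $u_k(x)=k^{d/2-1}u(kx)$ tend weakly to zero in $H^1_0$, while $\|u_k\nabla a\|$ is constant. So $\nabla a\notin\M_0$. Spectral equivalence holds on every regular family, but there is no proper cluster at $1$ on $\{\T_h^*\}$.

\section{Complexity issues and perspectives}\label{sec:final}
We now translate the spectral results into iteration counts.

\begin{theorem}\label{th:iter}
Assume \emph{(\ref{eq:hyp})}, and fix $\alpha>0$ and a regular family. The constants below are independent of $h$ and $k$.
\begin{enumerate}
\item[{\rm(i)}] If $\nabla a\in\M$, then $\|M_n^k\|_2\le C_1\varrho_1^k$ for some $\varrho_1<1$. If $\nabla a\notin\M$, then $\liminf_{h\to0}\|M_n^k\|_2\ge1$ for every $k$. So the worst-case number of PHSS steps for a fixed error reduction in the $P_n$-norm is bounded in $h$ if and only if $\nabla a\in\M$.
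\item[{\rm(ii)}] Under the assumptions of Corollary \emph{\ref{cor:count}}, the residuals of the symmetrically preconditioned systems satisfy
\[
\|\mathbf r_k\|_2\le(C_2k^{-1/d})^k\|\mathbf r_0\|_2
\]
for CG applied to $\alpha I+H_n$ and GMRES applied to $\alpha I+Y_n$, which are the inner iterations, and also for GMRES applied to the full matrix $H_n+Y_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{th:im}, the factor $\theta$ in Lemma \ref{lem:phss} is bounded. If $\nabla a\in\M$, then (\ref{eq:equiv}) keeps $\varrho$ away from $1$. Otherwise, fix $\eta>0$. By Theorem \ref{th:fail}, the number of eigenvalues of $H_n$ below $\eta$ tends to infinity. By Theorem \ref{th:im}, the number of singular values of $Y_n$ above $\eta$ is bounded. For small $h$ there is thus a unit vector $\mathbf x$ with $\|H_n\mathbf x\|_2\le\eta$ and $\|Y_n\mathbf x\|_2\le\eta$. Apply Lemma \ref{lem:phss} and let $\eta\to0$.

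(ii) Let $X$ be $(\alpha I+H_n)/(\alpha+1)$, $I+Y_n/\alpha$ or $H_n+Y_n$. Its symmetric part is uniformly positive definite, so $\|X^{-1}\|_2$ is bounded. Corollary \ref{cor:count} and the bounds on $\|H_n\|_2$ and $\|Y_n\|_2$ show that the $j$th singular values of $H_n-I$ and $Y_n$ are $O(j^{-1/d})$, uniformly in $h$. The same then holds for the singular values $\sigma_j(X-I)$. Moret's inequality \cite{Mo} states that the GMRES residuals satisfy
\[
\|\mathbf r_k\|_2\le\|\mathbf r_0\|_2\prod_{j=1}^k\sigma_j(X^{-1})\,\sigma_j(X-I).
\]
Since $k!\ge(k/e)^k$, the claim follows for GMRES. In the symmetric case, the CG residual exceeds the minimal one by at most the square root of the condition number of $X$, which is bounded.
\end{proof}

Each Krylov step requires one solve with $A_n(1,0)$, so the total cost still depends on the Poisson solver available for the mesh.

The lower bound in Corollary \ref{cor:count} is caused by the displacements $\delta(x_i)$. For smooth coefficients they can be removed by scaling with nodal values, as in \cite{CG}.

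\begin{proposition}
Assume \emph{(\ref{eq:hyp})}, $a\in{\bf C}^2(\overline\Omega)$ and $\beta\in{\bf C}^1(\overline\Omega)$, and replace $D_n(a)$ by $\mathrm{diag}(a(x_i))$ in \emph{(\ref{eq:P})}. On $\gamma$-regular meshes, spectral equivalence holds and $N_\RE(\eps;\T_h)\le C\eps^{-d/2}$ whenever $Ch\le\eps\le1/2$. Here the constants also depend on $a$, $\beta$ and $\Omega$.
\end{proposition}
\begin{proof}
Spectral equivalence follows as in Remark \ref{rem:quad}. Now $S_hu=I_h(su)$, and we use the standard superapproximation argument. On an element $K$ with barycenter $g$, the polynomial $\pi=s(g)u+u(g)\nabla s(g)\cdot(x-g)$ is reproduced by $I_h$ and satisfies
\[
\|\nabla(su-\pi)\|_{L^\infty(K)}\le Ch_K\|u\|_{W^{1,\infty}(K)} .
\]
The stability of $I_h$ in the $W^{1,\infty}$ seminorm and inverse inequalities give $|S_hu-su|_1\le Ch|u|_1$. Integration by parts gives
\[
r(u,u)-|su|_1^2=\int_\Omega\big(s\Delta s+\tfrac12\mathrm{div}\,\beta\big)u^2 .
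\]
Hence $\big|r(u,u)-|S_hu|_1^2\big|\le C(h|u|_1^2+\|u\|^2)$. By Theorem \ref{th:clr} with a constant field, $\|u\|^2\le c\eps|u|_1^2$ on a subspace of codimension at most $C\eps^{-d/2}$. The Courant--Fischer theorem completes the proof.
\end{proof}

Some questions are left open. For discontinuous $a$ with $\nabla a\in\M\setminus\M_0$, we have not determined which particular regular families give a proper cluster. Anisotropic meshes, degenerate or matrix-valued diffusion, and dominant convection also lie outside this analysis.

\end{document}
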